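# VARIANCE REDUCTION WITH PER-SAMPLE LATENT VARIABLES: DYADIC REPLAY AND THE COMPLEXITY OF LIFTED CRITICALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifting each nonsmooth loss turns a difference-of-convex (DC) finite sum into a problem with one shared variable and one latent variable per sample. Clustering and dictionary learning have the same form. The usual analysis of variance reduction fails here, because optimal latent variables can jump when the shared variable moves. We propose a dyadic replay proximal gradient method (DRPG) that needs no continuity of these optimizers. We assume a smooth coupling and measure joint stationarity, with the latent residuals taken in root mean square. If proximal steps in a single latent variable can be computed exactly, DRPG reaches accuracy $\epsilon$ with $\mathcal O(n\log n+\sqrt n\,\epsilon^{-2})$ component calls, without any convexity. If the latent subproblems are convex but only gradients and proximal maps of the regularizers are available, it needs $\mathcal O(n\epsilon^{-1}+n^{3/4}\epsilon^{-2})$ calls. Both bounds are dimension-free. For zero-respecting algorithms, we prove lower bounds that match them apart from the factor $\log n$. With neither exact steps nor convexity, such algorithms need $\Omega(n\epsilon^{-2})$ calls. An online version with exact latent steps, exact latent minimization and bounded variance has complexity $\mathcal O(\epsilon^{-3})$. In particular, for this criterion and with proximal access, subtracting an arbitrary convex function from every smooth loss does not worsen the complexity.

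## 1 INTRODUCTION

We study problems with a shared variable $x\in\mathbb R^d$ and latent variables $\mathbf w=(w_1,\dots,w_n)$, $w_i\in\mathbb R^q$:

$$\min_{x,\mathbf w}\ H(x,\mathbf w):=h(x)+\frac1n\sum_{i=1}^n H_i(x,w_i),\qquad H_i(x,w):=\phi_i(x,w)+r_i(w).\tag{1}$$

The couplings $\phi_i$ are smooth, while $h$ and $r_i$ may be nonsmooth and nonconvex. The variable $w_i$ can be a cluster assignment, a sparse code (Mairal et al., 2010), or the personal part of a federated model (Pillutla et al., 2022). By convex conjugacy, (1) also contains the difference-structured problem

$$\min_x\ P(x):=h(x)+\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big),\tag{2}$$

where $f_i$ is smooth and $g_i$ is convex and possibly nonsmooth.

Alternating proximal gradient steps (Bolte et al., 2014) find an $\epsilon$-stationary point of (1) in $\mathcal O(\epsilon^{-2})$ passes over the data. Two obstacles prevent a direct improvement by sampling. If $w_i$ is minimized out, the component gradients become discontinuous in $x$. If $w_i$ is kept, the components have mean-square smoothness of order $\sqrt n$ in the norm given by $\|x\|^2+\frac1n\sum_i\|w_i\|^2$. This cancels the factor $\sqrt n$ gained by variance reduction, also for stochastic alternating methods such as that of Driggs et al. (2021).

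**Lifted criticality.** Conjugate variables enter the analysis of DC algorithms in Banert & Boţ (2019) and Liu et al. (2019). Our starting point is the one-prox random reshuffling method PNRR (Anonymous, 2027), which treats (2) with a single subtracted function. It uses a constant proximal parameter and makes the subgradient of a lifted objective small with $\mathcal O(n\epsilon^{-2})$ component gradients and $\mathcal O(\epsilon^{-2})$ proximal calls. These orders coincide with those of the full-gradient method. We ask how much sampling can save for lifted criticality when every sample has its own nonsmooth term.

**Variance reduction.** Recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018) solve smooth finite sums with $\mathcal O(n+\sqrt n\epsilon^{-2})$ calls. The DC rates of Le Thi et al. (2022) and Nguyen et al. (2025) require the sampled subtracted terms to be smooth. Incremental EM has an $\mathcal O(n\epsilon^{-2})$ bound (Karimi et al., 2019), and its improvement to $\sqrt n$ requires a Lipschitz E-step (Fort et al., 2020). For nonsmooth stochastic DC problems, Hu et al. (2024) obtain $\mathcal O(\epsilon^{-4})$, using only subgradients and a stricter criterion than ours. For the general problem (1), we know of no earlier bound that improves on $n\epsilon^{-2}$ as $\epsilon\to0$.

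**Contributions.** Our results, summarized in Table 1, concern the joint residual of Definition 2.2 under Assumption 2.1.

- **Dyadic replay.** DRPG updates all $n$ latent variables in every iteration, but only implicitly. Any one of them can be reconstructed from logarithmically many past iterates. The decrease of $H$ pays for their movement, and hence for the variance of the gradient estimator.
- **Complexity in three regimes.** The coefficient of $\epsilon^{-2}$ is $\sqrt n$ with exact latent proximal steps. With first-order access it is $n^{3/4}$ for convex latent subproblems and $n$ for nonconvex ones. All three exponents are optimal among zero-respecting algorithms. As in PNRR, there are $\mathcal O(\epsilon^{-2})$ proximal calls on $h$, with a constant parameter.
- **Nonsmooth DC losses.** With proximal access to each $g_i$, problem (2) has complexity $\mathcal O(n+\sqrt n\epsilon^{-2})$, and $\mathcal O(\epsilon^{-3})$ online under bounded variance. Lifting each sample separately is essential. With one lifted variable for the whole sum, zero-respecting algorithms need $\Omega(n\epsilon^{-2})$ calls.

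Table 1: Component calls needed for accuracy $\epsilon$.*

| Method | Setting | Upper bound | Lower bound |
|---|---|---|---|
| PNRR | (2), one common $g$ | $n\epsilon^{-2}$ | – |
| DCA-PAGE (Nguyen et al., 2025) | DC, smooth sampled terms | $n+\sqrt n\epsilon^{-2}$ | – |
| Alternating steps | (1), first-order access | $n\epsilon^{-2}$ | $n\epsilon^{-2}$ |
| **DRPG** | (1), first-order access, convex in $w_i$ | $n\epsilon^{-1}+n^{3/4}\epsilon^{-2}$ | $n\epsilon^{-1}+n^{3/4}\epsilon^{-2}$ |
| **DRPG** | (1), exact latent proximal steps | $n\log n+\sqrt n\epsilon^{-2}$ | $n+\sqrt n\epsilon^{-2}$ |

\* The first two rows use the criteria of the respective papers. The lower bounds are those of Theorem 3.2, for zero-respecting algorithms. The factor $\log n$ is needed only to write out all latent variables.

Section 2 presents DRPG and its complexity, and Section 3 gives the lower bounds. Section 4 treats DC problems and other examples, and Section 5 concludes. Proofs are in the appendices.

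## 2 DYADIC REPLAY PROXIMAL GRADIENT METHOD

We write $\mathbb E_i$ for the average over $i$ and set

$$\|\mathbf w\|^2:=\mathbb E_i\|w_i\|^2,\qquad G(x,\mathbf w):=\mathbb E_i\nabla_x\phi_i(x,w_i).$$

We distinguish three oracles.

- An incremental first-order oracle (IFO) call evaluates $\nabla\phi_i$ or $\operatorname{prox}_{\eta r_i}$ at one point.
- A latent oracle (LO) call evaluates $\operatorname{prox}_{\eta H_i(x,\cdot)}$ at one point.
- A proximal oracle (PO) call evaluates $\operatorname{prox}_{\alpha h}$ at one point.

IFO and LO calls are the *component calls*.

**Assumption 2.1.** *The functions $h,r_i$ are proper and lower semicontinuous, each $\phi_i$ is $C^1$, and the following hold.*

*(i) For all $x,x'\in\operatorname{conv}\operatorname{dom}h$ and $w_i,w_i'\in\operatorname{dom}r_i$,*

$$\mathbb E_i\|\nabla_x\phi_i(x,w_i)-\nabla_x\phi_i(x',w_i')\|^2\le L^2\big(\|x-x'\|^2+\|\mathbf w-\mathbf w'\|^2\big).\tag{3}$$

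*For $x\in\operatorname{dom}h$, the map $\nabla_w\phi_i(x,\cdot)$ is $L$-Lipschitz on $\mathbb R^q$.*

*(ii) The initial point satisfies $H(x_0,\mathbf w^0)-\inf H\le\Delta<\infty$.*

*(iii) The proximal problems have solutions, and each oracle returns the same answer on the same input.*

Condition (i) concerns only the coupling. The minimizers of $H_i(x,\cdot)$ may be nonunique and discontinuous in $x$. Condition (iii) amounts to a fixed rule for breaking ties.

**Definition 2.2 (Lifted Residual).** *The residual $R\ge0$ is given by*

$$R(x,\mathbf w)^2:=\operatorname{dist}^2\big(0,G(x,\mathbf w)+\partial h(x)\big)+\mathbb E_i\operatorname{dist}^2\big(0,\nabla_w\phi_i(x,w_i)+\partial r_i(w_i)\big).$$

Thus $R=\operatorname{dist}(0,\partial H)$ for the averaged norm on $\mathbf w$. We consider two cases.

- **Case A.** The LO is available.
- **Case B.** The LO is unavailable, and $\phi_i(x,\cdot)$ and $r_i$ are convex.

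**Latent steps.** An epoch has $M=2^K$ iterations, with $K\ge1$. For $0\le k\le K$, put

$$\theta_k:=(3/4)^{K-k},\qquad b_k:=\lceil60\cdot4^k/\theta_k\rceil.$$

Put $\eta_0:=1/L$ and $\eta_k:=2^k(1+4\theta_k)/L$ for $k\ge1$. The latent step of level zero from a center $u$ is

$$W_i^0(x,u)\in\operatorname{prox}_{r_i/(2L)}\big(u-\nabla_w\phi_i(x,u)/(2L)\big).$$

For $k\ge1$, the step $W_i^k(x,u)$ is obtained from the problem

$$\min_w\ H_i(x,w)+\frac1{2\eta_k}\|w-u\|^2.\tag{4}$$

In Case A it is an exact solution. In Case B it is the result of $J_k:=\lceil13\sqrt{2^k/\theta_k}\rceil$ FISTA iterations started at $u$, with $\phi_i(x,\cdot)$ as the smooth part.

**Replay.** For $1\le t\le M$, let the *level* $\nu(t)$ be the largest $k$ such that $2^k$ divides $t$. The *parent* of $t$ is $p(t):=t-2^{\nu(t)}$. For every $i$, whether sampled or not, define

$$w_i^t:=W_i^{\nu(t)}\big(x_t,w_i^{p(t)}\big).\tag{5}$$

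To *replay* index $i$ is to evaluate (5) along the ancestors of $t$. For example, $w_i^{13}$ is obtained along $0\to8\to12\to13$. Only the vectors $x_s,v_s$ of Algorithm 1 at these ancestors have to be kept.

> **Algorithm 1** Dyadic Replay Proximal Gradient (DRPG)
>
> **Input:** $(x_0,\mathbf w^0)$, epoch length $M=2^K$, number of epochs $S$, $\alpha=1/(4L)$
>
> **for** each of the $S$ epochs **do**
> 1. Set $v_0=G(x_0,\mathbf w^0)$.
> 2. For $t=1,\dots,M$:
>    - Compute $x_t\in\operatorname{prox}_{\alpha h}(x_{t-1}-\alpha v_{t-1})$.
>    - If $t<M$, draw a batch $I_t$ of $b_{\nu(t)}$ independent uniform indices, replay them, and set
> $$v_t=v_{p(t)}+\frac1{b_{\nu(t)}}\sum_{i\in I_t}\Big[\nabla_x\phi_i(x_t,w_i^t)-\nabla_x\phi_i(x_{p(t)},w_i^{p(t)})\Big].$$
> 3. Compute $w_i^M$ for all $i$, and start the next epoch from $(x_M,\mathbf w^M)$.
>
> **Output:** $(\hat x,\hat{\mathbf w})=(x_t,\mathbf w^t)$ for a uniformly random epoch and a uniformly random odd $t$

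The parent map is that of Fenwick (1994), and gradient differences were arranged on a binary tree by Asi et al. (2021). The new ingredient is (5). Consecutive proximal steps would be too expensive to replay. At time $t$, we therefore replace the last $2^{\nu(t)}$ steps by one step whose parameter slightly exceeds their combined parameters. This preserves descent, and the excess controls the variance.

The proof of the following theorem is in Appendix B. Throughout, $N:=\max\{1,L\Delta/\epsilon^2\}$.

**Theorem 2.3 (Complexity).** *Under Assumption 2.1, in Case A or B,*

$$\mathbb E\,R(\hat x,\hat{\mathbf w})^2\le\frac{216L\Delta}{SM}.$$

*Let $M$ be the smallest power of two with $M\ge\max\{2,\min\{\sqrt n,N\}\}$, and let $S=\lceil432N/M\rceil$. Then $\mathbb E R(\hat x,\hat{\mathbf w})^2\le\epsilon^2$, and the following hold.*

*(i) In Case A, computing $\hat x$ takes $\mathcal O(n+\sqrt nN)$ component calls. Writing out $\hat{\mathbf w}$ takes $\mathcal O(n\log(2n))$ more.*

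*(ii) In Case B, computing $(\hat x,\hat{\mathbf w})$ takes $\mathcal O(n\sqrt N+n^{3/4}N)$ IFO calls.*

*(iii) In both cases, the number of PO calls is $\mathcal O(N)$.*

*All implied constants are absolute.*

Replay also applies to a sample that has never been seen. Let $i$ now follow an arbitrary distribution, with expectation $\mathbb E_i$, and draw all batches from this distribution. We take all data and oracle answers to be measurable.

**Theorem 2.4 (Online Complexity).** *Let Assumption 2.1 hold in Case A. Suppose that a component call can also return a minimizer $\omega_i(x)$ of $H_i(x,\cdot)$. For $x\in\operatorname{dom}h$, assume that $H_i(x,\omega_i(x))$ is integrable and that $\nabla_x\phi_i(x,\omega_i(x))$ has variance at most $\sigma^2$.*

*Start each epoch from $w_i^0:=\omega_i(x_0)$, evaluated when needed, and omit the computation of $\mathbf w^M$. Compute $v_0$ from $B=\max\{1,\lceil228\sigma^2/\epsilon^2\rceil\}$ fresh samples, and choose $M,S$ as in Theorem 2.3 with $B$ in place of $n$. Then $\mathbb E R(\hat x,\hat{\mathbf w})^2\le\epsilon^2$, where $\hat{\mathbf w}$ is given implicitly by replay. The method uses $\mathcal O(N)$ PO calls and*

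$$\mathcal O\big(\sigma^2/\epsilon^2+(1+\sigma/\epsilon)N\big)$$

*component calls. It stores no per-sample state.*

## 3 LOWER BOUNDS

We use the algorithm class of Carmon et al. (2020), adapted to our oracles.

**Definition 3.1 (Zero-Respecting Algorithm).** *A coordinate of $x$ or of some $w_i$ is revealed once it is nonzero in an oracle answer. An algorithm is zero-respecting if it starts at the origin and its queries and output are supported on revealed coordinates. It may choose indices, points and proximal parameters adaptively and at random.*

This class contains DRPG, alternating proximal gradient methods, and their usual variance-reduced and accelerated variants, when started at the origin. The next theorem is proved in Appendix C.

**Theorem 3.2 (Lower Bounds).** *There are absolute constants $c,N_0>0$ with the following property. Let $n\ge1$ and $N=L\Delta/\epsilon^2\ge N_0$. In each setting below, there is an instance satisfying Assumption 2.1 on which a zero-respecting algorithm cannot output a pair with $R\le\epsilon$ before making*

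*(i) $c(n+\sqrt nN)$ component calls, in Case A;*

*(ii) $c(n\sqrt N+n^{3/4}N)$ IFO calls, in Case B;*

*(iii) $cnN$ IFO calls, if the LO is unavailable and $\phi_i(x,\cdot)$ may be nonconvex.*

*These bounds hold on every run, with unlimited PO calls. In the instances, $h$ and $r_i$ are convex, every $\nabla\phi_i$ is $L$-Lipschitz, and the dimensions depend on $n$ and $N$.*

**Remark 3.3.** The exponent $3/4$ has the same origin in both bounds. An epoch of DRPG makes about $\sqrt n$ shared steps. Its longest latent step has condition number of order $\sqrt n$, and so costs $n^{1/4}$ gradients per sample. The hard instance forces $n\cdot n^{1/4}$ calls for each decrease of order $\sqrt n\,\epsilon^2/L$.

## 4 APPLICATIONS

### 4.1 NONSMOOTH DIFFERENCE-STRUCTURED LOSSES

Consider (2) with finite convex $g_i$ and with $h$ as in Assumption 2.1. Suppose that $P(x_0)-\inf P\le\Delta$ and that, for some $\Lambda>0$,

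$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le\Lambda^2\|x-x'\|^2.$$

A component call now returns $\nabla f_i$, a subgradient $g_i'$, or a proximal point of $g_i$. Both results below are proved in Appendix D.

**Corollary 4.1 (DC Complexity).** *With $\mathcal O(n+\sqrt n\Lambda\Delta\epsilon^{-2})$ component calls, DRPG finds $\hat x$ for which there are points $y_i$ and subgradients $s_i\in\partial g_i(y_i)$ with*

$$\mathbb E\Big[\operatorname{dist}^2\big(0,\mathbb E_i[\nabla f_i(\hat x)-s_i]+\partial h(\hat x)\big)+\Lambda^2\,\mathbb E_i\|y_i-\hat x\|^2\Big]\le\epsilon^2.\tag{6}$$

*In the online setting, suppose that the $f_i$ are $C^1$, the losses are integrable, and $\nabla f_i(x)-g_i'(x)$ has variance at most $\sigma^2$ on $\operatorname{dom}h$. Then $\mathcal O(1+\sigma^2\epsilon^{-2}+\Lambda\Delta\epsilon^{-2}+\sigma\Lambda\Delta\epsilon^{-3})$ calls suffice.*

The leading terms match the lower bounds already known for $g_i=0$, for linear-span methods on finite sums (Zhou & Gu, 2019) and for randomized methods online (Arjevani et al., 2023).

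Criterion (6) says that $\hat x$ becomes critical after a small linear tilt and small shifts of the individual $g_i$. One could instead lift $g=\mathbb E_ig_i$ with a single variable, as in the analysis of PNRR. A residual of at most $\epsilon$ then requires one point $y$ with

$$\|y-x\|\le\epsilon,\qquad\operatorname{dist}\big(0,\mathbb E_i\nabla f_i(x)+\partial h(x)-\partial g(y)\big)\le\epsilon.\tag{7}$$

For this stricter criterion, sampling does not improve the worst-case order.

**Proposition 4.2 (A Common Lifted Variable).** *Let $\Delta\ge300\epsilon^2$. There is a random instance of (2), with $f_i=0$, $h=\frac12\|\cdot\|^2$ and $P(0)-\inf P\le\Delta$, on which every zero-respecting algorithm needs $\Omega(n\Delta\epsilon^{-2})$ component calls in expectation before it can output a point satisfying (7).*

### 4.2 FURTHER EXAMPLES

**Clustering.** For $k$-means with data $a_i$ and centers $x_j$ in a bounded set, take $\phi_i(x,w)=\sum_jw_j\|x_j-a_i\|^2$ and let $r_i$ be the indicator of the simplex. The LO is a projection onto the simplex, so Case A applies. No margin between clusters is required.

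**Truncated losses.** For smooth Lipschitz losses $\ell_i$, the function $\min\{\ell_i(x),c\}$ is the minimum of $w\ell_i(x)+(1-w)c$ over $w\in[0,1]$. The LO is a clipping operation, and Case A applies.

**Dictionary learning.** Take $\phi_i(X,w)=\frac12\|a_i-Xw\|^2$, with dictionaries and codes restricted to bounded convex sets. Let $r_i$ include an $\ell_1$ penalty or a nonnegativity constraint. Case B applies without uniqueness of the codes. Case A applies if a regularized coding problem is counted as one call.

## 5 CONCLUSION

Variance reduction for joint stationarity does not require stable latent minimizers. The descent of the lifted objective controls the movement of proximally updated latent variables, and dyadic replay makes this movement cheap to sample. For zero-respecting algorithms, the optimal coefficients of $\epsilon^{-2}$ in the three regimes are $\sqrt n$, $n^{3/4}$ and $n$. We have not extended these lower bounds to arbitrary randomized algorithms, and we do not know whether the additive $n\log n$ in Case A is necessary.

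# APPENDIX

## A NOTATION AND AUXILIARY RESULTS

The symbol $\partial$ denotes the limiting subdifferential, and $\operatorname{prox}_{\eta r}(u)=\arg\min_w\{r(w)+\|w-u\|^2/(2\eta)\}$. Any point $w$ in this set satisfies $(u-w)/\eta\in\partial r(w)$. We use two published results.

**Lemma A.1** (Beck & Teboulle, 2009, Theorem 4.4). *Let $\Psi$ be the sum of a convex $L$-smooth function and a proper closed convex function, and let $w^*$ minimize $\Psi$. After $J$ FISTA iterations from $u$ with stepsize $1/L$,*

$$\Psi(w_J)-\Psi(w^*)\le 2L\|u-w^*\|^2/(J+1)^2.$$

**Lemma A.2** (Carmon et al., 2020). *There is an absolute constant $L_1$ such that, for every $\ell\ge1$, some $L_1$-smooth $F_\ell:\mathbb R^\ell\to\mathbb R$ has the following properties.*

*(i) $F_\ell(0)-\inf F_\ell\le12\ell$.*

*(ii) $\|\nabla F_\ell(w)\|>1$ whenever $w_\ell=0$.*

*(iii) If $w$ is supported on its first $j$ coordinates, then $\nabla F_\ell(w)$ is supported on its first $j+1$.*

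## B PROOFS OF THE UPPER BOUNDS

### B.1 ESTIMATES FOR ONE EPOCH

For $1\le k\le K$, define

$$\tau_k:=2^k(1+3\theta_k)/L,\qquad\lambda_k:=2^k(1+5\theta_k)/L,\qquad c_k:=\frac{L\theta_k}{60\cdot2^k}.$$

Set $\lambda_0:=\tau_1\ge2/L$ and $c_0:=L/4$. Since $\theta_{k+1}=\frac43\theta_k$, we have $\tau_{k+1}-\tau_k=\lambda_k$ for $1\le k<K$. Together with $\theta_k\le1$, this gives

$$\sum_{j<k}\lambda_j=\tau_k,\qquad\frac1{2\tau_k}-\frac1{2\eta_k}\ge\frac{L\theta_k}{40\cdot2^k}\qquad(1\le k\le K),\tag{8}$$

$$\frac1{2\eta_k}-\frac1{2\lambda_k}\ge c_k\qquad(0\le k\le K).\tag{9}$$

**Lemma B.1 (Latent Steps).** *Let $w^+=W_i^k(x,u)$, in Case A or B.*

*(i) If $k=0$, then $H_i(x,w^+)+\frac1{2\eta_0}\|w^+-u\|^2\le H_i(x,u)$, and*

$$\operatorname{dist}\big(0,\nabla_w\phi_i(x,w^+)+\partial r_i(w^+)\big)\le3L\|w^+-u\|.$$

*(ii) If $k\ge1$, then for every $z$,*

$$H_i(x,w^+)+\frac1{2\eta_k}\|w^+-u\|^2\le H_i(x,z)+\frac1{2\tau_k}\|z-u\|^2.$$

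*Proof.* For (i), the definition of the proximal point gives

$$r_i(w^+)+\langle\nabla_w\phi_i(x,u),w^+-u\rangle+L\|w^+-u\|^2\le r_i(u).$$

Adding the descent lemma for $\phi_i(x,\cdot)$ proves the first claim. The second follows from $-\nabla_w\phi_i(x,u)-2L(w^+-u)\in\partial r_i(w^+)$.

For (ii), Case A follows from $\tau_k\le\eta_k$. In Case B, let $\Psi$ be the objective in (4), with minimizer $w^*$, and put $\kappa:=4L/(J_k+1)^2$. Then

$$\kappa\le\frac{L\theta_k}{40\cdot2^k}\le\frac1{2\eta_k}.$$

Lemma A.1 and the $1/\eta_k$-strong convexity of $\Psi$ yield

$$\Psi(w^+)\le\Psi(w^*)+\kappa\|w^*-z\|^2+\kappa\|z-u\|^2\le\Psi(z)+\kappa\|z-u\|^2.$$

Now apply (8). □

Fix an epoch and condition on its starting point. Write

$$H^t:=H(x_t,\mathbf w^t),\qquad G_t:=G(x_t,\mathbf w^t),\qquad e_t:=v_t-G_t,$$

$$X_t:=\|x_t-x_{t-1}\|^2,\qquad D_t:=\|\mathbf w^t-\mathbf w^{p(t)}\|^2,$$

$$Q:=\sum_{t=1}^M\big(LX_t+c_{\nu(t)}D_t\big),\qquad V:=\sum_{t=0}^{M-1}\|e_t\|^2.$$

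**Lemma B.2 (Dyadic Descent).** *On every run, $H^M\le H^0-Q+V/(2L)$.*

*Proof.* By (3), $G(\cdot,\mathbf w^{t-1})$ is $L$-Lipschitz on $\operatorname{conv}\operatorname{dom}h$. The proximal inequality with $1/(2\alpha)=2L$, the descent lemma and Young's inequality give

$$H(x_t,\mathbf w^{t-1})\le H^{t-1}-\tfrac32LX_t-\langle e_{t-1},x_t-x_{t-1}\rangle\le H^{t-1}-LX_t+\frac{\|e_{t-1}\|^2}{2L}.\tag{10}$$

Suppose that $k=\nu(t)\ge1$. For $j<k$, the time $t-2^j$ has level $j$ and parent $t-2^{j+1}$. Hence

$$\mathbf w^{t-1}-\mathbf w^{p(t)}=\sum_{j<k}\big(\mathbf w^{t-2^j}-\mathbf w^{p(t-2^j)}\big).$$

The weighted Cauchy–Schwarz inequality and (8) imply

$$\frac1{\tau_k}\|\mathbf w^{t-1}-\mathbf w^{p(t)}\|^2\le\sum_{j<k}\frac{D_{t-2^j}}{\lambda_j}.$$

Apply Lemma B.1(ii) with $z=w_i^{t-1}$ and average over $i$. This gives

$$H^t\le H(x_t,\mathbf w^{t-1})-\frac{D_t}{2\eta_k}+\sum_{j<k}\frac{D_{t-2^j}}{2\lambda_j}.\tag{11}$$

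By Lemma B.1(i), (11) also holds for $k=0$, with an empty sum.

Add (10) and (11) over $t=1,\dots,M$. A given $D_s$ occurs once with coefficient $-1/(2\eta_{\nu(s)})$. It occurs with a positive coefficient at most once, at $t=s+2^{\nu(s)}$, and that coefficient is $1/(2\lambda_{\nu(s)})$. Inequality (9) completes the proof. □

**Lemma B.3 (Variance Bound).** *We have $\mathbb EV\le L\,\mathbb EQ+M\,\mathbb E\|e_0\|^2$.*

*Proof.* For $1\le s<M$, let $\zeta_s:=e_s-e_{p(s)}$ and $k:=\nu(s)$. The points $x_0,\dots,x_s$ are determined before $I_s$ is drawn. By (5), so are all the latent variables $\mathbf w^s$ and $\mathbf w^{p(s)}$. Thus $\zeta_s$ has conditional mean zero, and (3) gives

$$\mathbb E\|\zeta_s\|^2\le\frac{L^2}{b_k}\,\mathbb E\big[\|x_s-x_{p(s)}\|^2+D_s\big]\le\frac{L^2}{b_k}\,\mathbb E\Big[2^k\sum_{p(s)<t\le s}X_t+D_s\Big].$$

The error $e_t$ equals $e_0$ plus the sum of $\zeta_s$ over the nonzero times $s$ among $t,p(t),p(p(t)),\dots$. These terms are orthogonal in expectation. A given $s$ occurs exactly for the $2^k$ times $s\le t<s+2^k$. Therefore

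$$\mathbb EV=M\,\mathbb E\|e_0\|^2+\sum_{s=1}^{M-1}2^{\nu(s)}\,\mathbb E\|\zeta_s\|^2.$$

Substitute the preceding bound. The coefficient of $\mathbb ED_s$ is $2^kL^2/b_k\le Lc_k$. At a fixed level, the intervals $(p(s),s]$ are disjoint. The coefficient of $\mathbb EX_t$ is thus at most

$$\sum_{k<K}\frac{4^kL^2}{b_k}\le\frac{L^2}{60}\sum_{k<K}\theta_k\le L^2.$$

Comparison with the definition of $Q$ proves the claim. □

**Lemma B.4 (Residual Bound).** *On every run, $\sum_{t\text{ odd}}R(x_t,\mathbf w^t)^2\le51LQ+3V$.*

*Proof.* For odd $t$ we have $p(t)=t-1$, so $\|G_t-G_{t-1}\|^2\le L^2(X_t+D_t)$. The optimality condition for $x_t$ gives

$$G_t-G_{t-1}-e_{t-1}-4L(x_t-x_{t-1})\in G_t+\partial h(x_t).$$

The squared norm of this vector is at most $51L^2X_t+3L^2D_t+3\|e_{t-1}\|^2$. By Lemma B.1(i), the latent part of $R^2$ is at most $9L^2D_t$. Sum over odd $t$ and use $12L^2\le51Lc_0$. □

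### B.2 PROOF OF THEOREMS 2.3 AND 2.4

*Accuracy.* Let $\gamma:=0$ for finite sums and $\gamma:=\sigma^2/B$ online, so that $\mathbb E\|e_0\|^2\le\gamma$. All expectations above are finite. For finite sums there are only finitely many outcomes. Online, finiteness follows by induction on $t$ from (10), (11), the lower bound on $H$ and the bound on $\zeta_s$.

Lemmas B.2–B.4 give

$$\mathbb EH^M\le H^0-\tfrac12\mathbb EQ+\frac{M\gamma}{2L},\qquad\mathbb E\sum_{t\text{ odd}}R(x_t,\mathbf w^t)^2\le54L\,\mathbb EQ+3M\gamma.$$

The next epoch starts at a value of at most $H^M$. Online, this holds because $\omega_i(x_M)$ minimizes $H_i(x_M,\cdot)$. Summing the first inequality over the epochs therefore gives $\sum\mathbb EQ\le2\Delta+SM\gamma/L$. There are $SM/2$ possible outputs, so

$$\mathbb ER(\hat x,\hat{\mathbf w})^2\le\frac{216L\Delta}{SM}+114\gamma.$$

The stated parameters make this at most $\epsilon^2$.

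*Cost.* Put $B:=n$ for finite sums. In both settings,

$$M\le2\min\{\sqrt B,N\},\qquad S=\mathcal O(1+N/\sqrt B).$$

The number of PO calls is $SM\le432N+M=\mathcal O(N)$.

For $k<K$, an epoch contains $2^{K-k-1}$ times of level $k$. Since $1\le4^k/\theta_k=M^23^{k-K}$, at most $31M^2(2/3)^{K-k}$ indices are drawn at that level. Replaying one of them takes at most one latent step at each of the levels $k,\dots,K-1$.

In Case A, each latent step costs $\mathcal O(1)$ calls. An epoch therefore costs

$$\mathcal O\Big(B+M^2\sum_{j\ge1}j(2/3)^j\Big)=\mathcal O(B),$$

and the total is $\mathcal O(B+\sqrt BN)$. For finite sums, writing out $\hat{\mathbf w}$ takes at most $K$ latent steps per index.

In Case B, $2^j/\theta_j=M(2/3)^{K-j}\ge1$. Hence $\sum_{j\le K}J_j=\mathcal O(\sqrt M)$, and any replay costs $\mathcal O(\sqrt M)$ calls. Each epoch, and also the final output, costs $\mathcal O(n\sqrt M)$. The total is

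$$\mathcal O\big((1+N/\sqrt n)\,n\sqrt M\big)=\mathcal O(n\sqrt N+n^{3/4}N).\qquad\square$$

## C PROOF OF THEOREM 3.2

Inserting convex chains between nonconvex links is an idea of Carmon et al. (2021). In our construction each sample has its own convex chain, and the next link opens only after a constant fraction of these chains has been traversed.

### C.1 THE INSTANCE

Fix integers $\ell,m\ge1$ and a number $\beta$ with $m^2\le\beta\le\sqrt n$. Put $a:=\sqrt m$ and $A:=4\beta/\sqrt m$. Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let

$$\rho(t):=\int_0^t\min\{\max\{s,0\},a\}\,ds.$$

The shared coordinates are $x_{k,i}$, for $k\le\ell$ and $i\le n$. Each latent variable has coordinates $w_{k,j}$, for $k\le\ell$ and $1\le j\le2m$. Let $h$ be the indicator of $[0,1]^{\ell n}$, and let $r_i$ be the indicator of $[0,A]^{2m\ell}$. Define

$$\Gamma_0(x):=A,\qquad\Gamma_k(x):=A\,\psi\Big(\frac4n\sum_{i=1}^n\psi(x_{k,i})-1\Big).$$

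For $k\ge1$, $\Gamma_k=0$ if at most $n/4$ of the coordinates $x_{k,i}$ are nonzero. Also, $\Gamma_k=A$ if at least $n/2$ of them equal $1$. With the convention $w_{k,0}:=\Gamma_{k-1}(x)$, set

$$\phi_i(x,w):=\sum_{k=1}^\ell\Big[\sum_{j=1}^{2m}\rho(w_{k,j-1}-w_{k,j})-a\Gamma_{k-1}(x)-\frac{x_{k,i}}{\sqrt m}\sum_{j=m+1}^{2m}w_{k,j}\Big].$$

**Lemma C.1 (Regularity).** *Each $\phi_i$ is convex in $w$ and jointly $L_0$-smooth, for an absolute constant $L_0$. Moreover, $H(0,0)-\inf H\le8\beta\ell$.*

*Proof.* Convexity in $w$ follows from that of $\rho$. We have $0\le\psi'\le3/2$, and $\psi'$ is $6$-Lipschitz. Hence $\|\nabla\Gamma_k\|\le9A/\sqrt n\le36$, and $\nabla\Gamma_k$ is $(252A/n)$-Lipschitz.

The function $\rho'$ is $1$-Lipschitz with values in $[0,a]$, and $aA=4\beta\le4n$. Thus $\rho(\Gamma_{k-1}-w_{k,1})-a\Gamma_{k-1}$ has a Lipschitz gradient with constant at most $1+36^2+1008$. The remaining chain terms are together $4$-smooth, and the bilinear term is $1$-smooth. For each of these three types, different $k$ involve disjoint variables. This proves the smoothness claim.

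Finally, $H(0,0)=\rho(A)-aA\le0$. On the feasible set, each bracket is at least $-aA-\sqrt mA=-8\beta$. □

**Lemma C.2 (Approximately Stationary Points).** *Suppose that $R(x,\mathbf w)\le1/2$. Then $(w_i)_{1,2m}\ne0$ for at least $n/2$ indices. If $\beta=\sqrt n$, then also $x_{\ell,i}=1$ for at least $n/2$ indices.*

*Proof.* The pair is feasible, since its residual is finite. Call $i$ *good* if its latent residual is below $1/\sqrt2$. Every other index contributes at least $1/(2n)$ to $R^2$, so at least $n/2$ indices are good. We claim that

$$\Gamma_{k-1}(x)=A\ \text{ and }\ i\text{ good}\quad\Longrightarrow\quad(w_i)_{k,j}>A/2\ \text{ for all }j.\tag{12}$$

Write $u_j=(w_i)_{k,j}$ and $u_0=A$. If some $u_j\le A/2$, there is an index $s$ with

$$u_{s-1}-u_s\ge A/(4m)\ge a.$$

Let $s'\ge s$ be the first index with $s'=2m$ or $u_{s'+1}\ge u_{s'}$. All of $u_s,\dots,u_{s'}$ are below $A$, so normal vectors to the box are nonpositive in these coordinates. The partial derivatives of the chain terms in these coordinates telescope to $-a$. The bilinear term contributes nonpositive values.

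Hence every vector in $\nabla_w\phi_i+\partial r_i$ has a set of at most $2m$ entries whose sum is at most $-a$. Its norm is at least $a/\sqrt{2m}=1/\sqrt2$. This contradiction proves (12). Taking $k=1$ gives the first assertion.

Now let $\beta=\sqrt n$, and suppose that $\Gamma_{k-1}(x)=A$. Since $\rho'\le a$ and $\Gamma_k$ is nondecreasing in each coordinate, the terms containing $\Gamma_k$ contribute nonpositively to $G_{k,i}$. For good $i$, (12) therefore gives

$$G_{k,i}(x,\mathbf w)\le-\frac{A\sqrt m}{2n}=-\frac2{\sqrt n}.$$

If also $x_{k,i}<1$, this coordinate contributes at least $4/n$ to $R^2$. Thus every index with $x_{k,i}<1$, good or not, contributes at least $1/(2n)$. There are at most $n/2$ such indices, so $\Gamma_k(x)=A$. Induction on $k$ completes the proof. □

**Lemma C.3 (Number of Calls).** *Suppose that $\beta=\sqrt n$ or $\ell=1$. A zero-respecting algorithm needs at least $\ell n/4$ component calls to output a pair with $R\le1/2$. Without the LO, it needs at least $\ell mn/4$.*

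*Proof.* Projections onto the boxes reveal no coordinates. Since $\psi'(0)=0$, a coordinate $x_{k,i}$ can first be revealed only by a gradient call to index $i$ with $w_{k,j}\ne0$ for some $j>m$.

Let $t_0=0$. Let $t_k$ be the number of component calls made when more than $n/4$ coordinates of $x_{k,\cdot}$ have first been revealed. For $k\ge2$, we have $\Gamma_{k-1}=0$ in all calls up to and including call $t_{k-1}$.

Suppose that $\Gamma_{k-1}=0$ and that all shared and latent coordinates of block $k$ vanish in a query. Then the gradient vanishes in block $k$. So does the LO answer, because the latent problem is separable over blocks and strongly convex, and zero is stationary in block $k$. By induction on the calls, no coordinate of block $k$ is revealed by time $t_{k-1}$. More than $n/4$ different indices must then be called, so $t_k-t_{k-1}\ge n/4$.

Suppose now that the LO is unavailable. While $x_{k,i}$ is unrevealed, a call to index $i$ increases the largest revealed position in $(w_i)_{k,\cdot}$ by at most one. Revealing $x_{k,i}$ thus takes at least $m$ calls to index $i$ after time $t_{k-1}$. Hence $t_k-t_{k-1}\ge mn/4$.

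If $\beta=\sqrt n$, Lemma C.2 shows that at least $t_\ell$ calls are necessary. If $\ell=1$, it shows that $(w_i)_{1,2m}$ must be revealed for at least $n/2$ indices. Each takes at least one call, and at least $m$ calls without the LO. □

### C.2 SCALING

Replace $H$ by $\mu H(\cdot/\lambda)$, where $\lambda=2\epsilon L_0/L$ and $\mu=4\epsilon^2L_0/L$. The smoothness constant becomes $L$, and residuals are multiplied by $2\epsilon$. The initial gap is at most $\Delta$ whenever

$$\beta\ell\le N':=N/(32L_0).$$

Take $N_0\ge32L_0$, so that $N'\ge1$.

If $N'\ge\sqrt n$, choose $\beta=\sqrt n$, $m=\lfloor n^{1/4}\rfloor$ and $\ell=\lfloor N'/\sqrt n\rfloor$. Lemma C.3 gives the bounds $\sqrt nN'/8$ and $n^{3/4}N'/16$. In this range, $\sqrt nN'\ge n$ and $n^{3/4}N'\ge n\sqrt{N'}$.

If $N'<\sqrt n$, choose $\ell=1$, $m=\lfloor\sqrt{N'}\rfloor$ and $\beta=m^2$. The bounds are $n/4$ and $n\sqrt{N'}/8$, and both preceding comparisons are reversed. This proves (i) and (ii).

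For (iii), take $h=r_i=0$ and $\phi_i(x,w)=F_\ell(w)$ from Lemma A.2. If $R\le1/2$, at least $3n/4$ latent variables have a nonzero last coordinate, and each requires $\ell$ calls. The same scaling, with $L_1$ in place of $L_0$, permits $\ell=\lfloor N/(48L_1)\rfloor$. Enlarging $N_0$ if necessary completes the proof. □

## D PROOFS FOR DIFFERENCE-STRUCTURED PROBLEMS

### D.1 PROOF OF COROLLARY 4.1

Set

$$\phi_i(x,w)=f_i(x)-\Lambda\langle x,w\rangle,\qquad r_i(w)=g_i^*(\Lambda w).$$

Assumption 2.1(i) holds with $L=\sqrt2\Lambda$. By the Fenchel equality, $\omega_i(x)=g_i'(x)/\Lambda$ minimizes $H_i(x,\cdot)$, with value $f_i(x)-g_i(x)$. Starting from $w_i^0=\omega_i(x_0)$ thus gives an initial gap of at most $\Delta$.

Since $\phi_i$ is affine in $w$, an LO call is a proximal call on $r_i$. By Moreau's identity, it costs one proximal call on $g_i$. Finally,

$$\nabla_w\phi_i(x,w)+\partial r_i(w)=\{\Lambda(y-x):\Lambda w\in\partial g_i(y)\}.$$

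Take $s_i=\Lambda\hat w_i$, and let $y_i$ be the point of $\partial g_i^*(s_i)$ nearest to $\hat x$. The bracket in (6) then equals $R(\hat x,\hat{\mathbf w})^2$. Apply Theorems 2.3 and 2.4. □

### D.2 PROOF OF PROPOSITION 4.2

First let $\epsilon=1/10$. Draw $i_1,\dots,i_\ell$ independently and uniformly from $\{1,\dots,n\}$. For $x\in\mathbb R^\ell$, with the convention that coordinate $0$ equals $1$, define

$$g_i(x)=n\sum_{k:\,i_k=i}\big(x_{k-1}+x_k-\tfrac12\big)_+.$$

Then $0\le g(x)\le1+2\|x\|_1$, so $P(0)-\inf P\le2\ell+1\le3\ell$.

Suppose that (7) holds. There is $s\in\partial g(y)$ with $\|x-s\|\le1/10$, and hence $\|y-s\|\le1/5$. Write $s_k=\vartheta_k+\vartheta_{k+1}$, where $\vartheta_k\in[0,1]$ is the slope selected for the $k$th hinge at $y$, and $\vartheta_{\ell+1}=0$. Then $y_k\ge\vartheta_k-1/5$.

If $y_{k-1}\ge4/5$, the $k$th hinge has argument at least $1/10$. This forces $\vartheta_k=1$ and $y_k\ge4/5$. Induction from $y_0=1$ gives $\vartheta_\ell=1$, so $x_\ell\ge9/10$.

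Consider a query supported on the first $k-1$ coordinates. All hinges with index above $k$ are strictly inactive there. The proximal point computed without these hinges is coordinatewise at most the query, so they are strictly inactive at that point too. It is therefore the true proximal point.

Let the subgradient oracle use slope zero at each kink. An answer for index $i$ then depends only on $i_1,\dots,i_{k-1}$ and on whether $i=i_k$. It reveals no coordinate beyond $k$, and it can reveal coordinate $k$ only if $i=i_k$.

The algorithm must thus find $i_1,\dots,i_\ell$ in turn. Each is uniform and independent of the earlier stages, and takes at least $n/2$ calls in expectation. The total is at least $n\ell/2$. For general $\epsilon$, replace $P$ by $(10\epsilon)^2P(\cdot/(10\epsilon))$ and take $\ell=\lfloor\Delta/(300\epsilon^2)\rfloor$. □
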